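\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{definition}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ts}{{\theta^\star}}

\title{An Elementary Proof of the Sample-Complexity Laws\\
for Weak-Signal Latent-Variable Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Balanov, Bendory and Edidin determined the sample complexity of latent-variable models whose observed law approaches a fixed null law as the signal strength $\beta$ tends to zero. We give a short, self-contained proof of their main theorems, for both fixed and shrinking accuracy. The main new step concerns maximum likelihood. We bound all competing likelihoods at once by a slightly enlarged copy of the true likelihood times an affine function. The exponential error bound then follows from the inequalities of Markov and Bernstein, with no bracketing entropy, chaining or peeling. The lower bounds and the necessity of likelihood separation all come from one Hellinger inequality, and a single moment estimator attains both the global and the local scale. Several hypotheses are weakened along the way.
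\end{abstract}

\section{Introduction}

In mixture models, multi-reference alignment and cryo-electron microscopy, every observation is affected by a hidden label or transformation. When the signal strength $\beta$ is small, all parameters produce nearly the same distribution, and they can be told apart only through the successive terms of an expansion in $\beta$. Balanov, Bendory and Edidin~\cite{BBE} built a general theory on this expansion. If $r$ terms are needed to identify the parameter, and terms of different orders do not cancel, then about $\beta^{-2r}$ samples are necessary, and this many suffice for maximum likelihood and for the method of moments.

The deepest step of their proof is the bound for maximum likelihood. It expands the square root of the likelihood, estimates the local Hellinger bracketing entropy of the model, and applies the chaining inequality of Wong and Shen~\cite{WS} on dyadic shells. Yet the likelihoods in question lie, up to a very small error, in one finite-dimensional affine space. This suggests the following question:
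\begin{quote}
Can the weak-signal rates be read off from finitely many empirical averages?
\end{quote}
We show that they can.

\subsection{The weak-signal model}

The setting is that of~\cite{BBE}. Let $\Theta\subseteq\R^m$ be compact. The data $Y_1,\dots,Y_n$ are i.i.d.\ with law $P_{\ts,\beta}$, in which the latent variable has already been integrated out. At $\beta=0$ every parameter gives the same law $P_0$. We write $L_\theta=dP_{\theta,\beta}/dP_0$, suppressing $\beta$.

\paragraph{Loss.}
Write $\theta\sim\theta'$ if $P_{\theta,\beta}=P_{\theta',\beta}$ for all small $\beta$. The loss $d$ is a continuous pseudometric on $\Theta$ that vanishes exactly on equivalent pairs. This includes the orbit distance of a compact group acting by isometries, which is the loss in~\cite{BBE}.

\paragraph{The expansion.}
The standing assumption is that, for every finite $p$, the map $\beta\mapsto L_\theta\in L^p(P_0)$ is analytic near $0$, uniformly in $\theta$. Thus, for all $k\ge0$ and $p<\infty$,
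\begin{equation}\label{eq:exp}
L_\theta=1+\sum_{\ell=1}^{k}\beta^\ell\Phi_\ell(\theta)+R_{k+1}(\theta),
\qquad
\sup_{\theta\in\Theta}\|R_{k+1}(\theta)\|_{L^p(P_0)}=O(\beta^{k+1}).
\end{equation}
Under $P_0$, the \emph{likelihood moments} $\Phi_\ell(\theta)$ have mean zero and finite moments of all orders. By analyticity, every term of~\eqref{eq:exp} depends only on the class of $\theta$, for $\beta$ in a fixed interval.

\paragraph{Identifiability and sample complexity.}
Put $\Phi_{\le k}=(\Phi_1,\dots,\Phi_k)$. Say that order $k$ identifies $\ts$ if $\Phi_{\le k}(\theta)=\Phi_{\le k}(\ts)$ forces $\theta\sim\ts$. The global order $r=r_{\mathrm{glob}}\ge1$, assumed finite, is the least order that identifies almost every parameter. Fix a compact set $K$ of parameters identified by order $r$, and let
\[
n^\star(\varepsilon,\delta;\beta)=\inf\Big\{n:\ \inf_{\widehat\theta}\,\sup_{\ts\in K}
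P_{\ts,\beta}^{\otimes n}\big(d(\widehat\theta,\ts)>\varepsilon\big)\le\delta\Big\}.
\]

\subsection{Main results}

We reprove Theorems 1.1 and 1.2 of~\cite{BBE}. They are summarized here and stated precisely in Sections~\ref{sec:lower}--\ref{sec:local}.

\begin{thm}[Informal: fixed accuracy]\leavevmode
\begin{enumerate}
\item If two points of $K$ at distance more than $2\varepsilon$ share their first $r-1$ likelihood moments, then $n^\star\gtrsim\beta^{-2r}\log(1/\delta)$.
\item If $n^\star\lesssim\beta^{-2r}$, then distant parameters have likelihood ratios at distance $\gtrsim\beta^r$ in $L^2(P_0)$.
\item Given such separation and regularity of the expansion, maximum likelihood and the method of moments both succeed with $O(\beta^{-2r}\log(1/\delta))$ samples.
\end{enumerate}
\end{thm}

\begin{thm}[Informal: shrinking accuracy]
On a regular class with local identifiability order $s=r_{\mathrm{loc}}\le r$, as $\beta,\varepsilon\to0$,
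\[
n^\star(\varepsilon,\delta;\beta)\asymp\max\{\beta^{-2r},\,\beta^{-2s}\varepsilon^{-2}\}\log(1/\delta).
\]
\end{thm}

In~\cite{BBE} these two statements stand for six formal theorems. We prove all six, under the same or weaker hypotheses.

\begin{center}\small
\begin{tabular}{lll}
\toprule
In \cite{BBE} & Here & Difference\\
\midrule
Theorem 2.8 & Theorem~\ref{thm:lower}(1) & no assumption on $1/L_\theta$\\
Theorem 2.9 & Theorem~\ref{thm:lower}(2) & none\\
Theorem 3.6 & Theorem~\ref{thm:mle}, Lemma~\ref{lem:sep} & envelope in $L^1$ instead of $L^{4r+2}$\\
Theorem 3.9 & Theorem~\ref{thm:mom}, Lemma~\ref{lem:sep} & none\\
Theorem 4.7 & Theorem~\ref{thm:upperlocal} & also holds for a one-stage estimator\\
Theorem 4.9 & Theorem~\ref{thm:lowerlocal} & $1/L_\theta$ only bounded in $L^2$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Motivating example}

Let $Y=\beta\,g\ts+\xi$, where $g$ is a random orthogonal matrix and $\xi$ is standard Gaussian. Then $L_\theta\approx1+\langle a_\theta,\psi\rangle$, where $\psi$ is a fixed vector of Hermite polynomials. One would like to write
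\[
\log\frac{L_\theta}{L_\ts}\approx\log\Big(1+\Big\langle a_\theta-a_\ts,\frac{\psi}{L_\ts}\Big\rangle\Big)
\]
and bound the logarithm by a concave quadratic in $a_\theta-a_\ts$. There are three obstacles: the neglected remainder depends on $\theta$, the denominator can be small, and $\psi$ has heavy tails.

All three disappear if $L_\ts$ is replaced by a slightly larger function $W$, obtained by adding an envelope of the remainder and a high power of $\beta|\psi|$. The approximation becomes an upper bound valid for all $\theta$, and $\psi/W$ is bounded. The added mass is $O(\beta^{2r+1})$, which is negligible at the scale $\beta^{2r}$ of the problem.

\subsection{Related work}

For Gaussian orbit recovery, the link between moment order and sample complexity was developed in~\cite{APS,BBK,BRW}, and the local order is studied in~\cite{GMM}. The general framework and the theorems proved here are due to~\cite{BBE}, which contains the only earlier proof that we know. Our treatment of separation, moment matching and local charts condenses arguments from its Appendices E--G. The case split in~\eqref{eq:point} is a pointwise form of one in its Appendix C.3.

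Finite-sample analyses of maximum likelihood usually control the supremum of an empirical process, through entropy~\cite{BM,vdG,WS} or through Taylor expansion in $\theta$ combined with slicing~\cite{BRW}. Closest in spirit to our argument is Spokoiny's quadratic bracketing of the log-likelihood~\cite{Spo}, which is local in $\theta$ and bounds its error by generic chaining. When the log-likelihood is concave in $\theta$, convex localization is also available; see~\cite{LR} for a recent use. Our quadratic bound is in the coefficients $a_\theta$, holds on all of $\Theta$, and needs neither smoothness nor concavity in $\theta$.

The individual tools are classical. Dominating many densities by one envelope goes back to Wald~\cite{Wald}, and modifying a density to keep a likelihood ratio bounded is familiar from~\cite{BM,vdG}. The affinity bound is Le Cam's two-point method~\cite{LeCam}; see~\cite{PJL} for its form with $\log(1/\delta)$. The geometric median-of-means bound is Minsker's~\cite{Min}. We include their short proofs. What we add is the majorant of Lemma~\ref{lem:major}, the resulting proof for maximum likelihood, and the observation that no second stage is needed at shrinking accuracy.

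\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p(P_0)$ norm of a scalar or vector function. Expectations under $P_0$ and $P_{\ts,\beta}$ are $\E_0$ and $\E_\star$, and $\Pn f=\frac1n\sum_i f(Y_i)$. For any function $F$ of the parameter,
\[
\Delta F=F(\theta)-F(\ts).
\]
All statements are for sufficiently small $\beta>0$. Constants and the threshold for $\beta$ may depend on the model and on $K$, but never on $n,\delta,\theta$ or $\ts$. They depend on $\varepsilon$ only in statements where a constant carries the subscript $\varepsilon$.

\section{Information-theoretic bounds via the Hellinger affinity}\label{sec:lower}

Let $h^2(\theta,\ts)=\E_0(\sqrt{L_\theta}-\sqrt{L_\ts})^2$. This is the only divergence we need. Both results of this section are proved in Appendix~\ref{app:lower}.

\begin{lem}[Two-point inequality]\label{lem:two}
For all $\theta,\ts\in\Theta$,
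\begin{equation}\label{eq:hell}
h^2(\theta,\ts)\le2\|\Delta L\|_2^2+C\beta^{2r+1}.
\end{equation}
If moreover $\theta,\ts\in K$, $d(\theta,\ts)>2\varepsilon$, $0<\delta<1/2$ and $n^\star=n^\star(\varepsilon,\delta;\beta)$ is finite, then
\begin{equation}\label{eq:two}
2n^\star h^2(\theta,\ts)\ge\log\frac1{4\delta(1-\delta)}.
\end{equation}
The right side is positive, and it is at least $\frac15\log(1/\delta)$ when $\delta\le1/4$.
\end{lem}

An upper bound on either factor on the left of~\eqref{eq:two} is a lower bound on the other. This gives the two parts of the next theorem.

\begin{thm}[Lower bound and necessity of separation]\label{thm:lower}\leavevmode
\begin{enumerate}
\item Suppose that some $\theta,\ts\in K$ satisfy $d(\theta,\ts)>2\varepsilon$ and $\Delta\Phi_{\le r-1}=0$. Then $n^\star(\varepsilon,\delta;\beta)\ge c\beta^{-2r}\log(1/\delta)$ for all $0<\delta\le1/4$.
\item Fix $\varepsilon>0$ and $0<\delta_0<1/2$, and suppose that $n^\star(\varepsilon,\delta_0;\beta)\le C_\varepsilon\beta^{-2r}$ for all small $\beta$. Then $\|\Delta L\|_2\ge c_\varepsilon\beta^r$ for all $\theta,\ts\in K$ with $d(\theta,\ts)>2\varepsilon$. Here $c_\varepsilon>0$ and the threshold for $\beta$ depend on $C_\varepsilon$ and $\delta_0$.
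\end{enumerate}
\end{thm}

\section{Rate-optimal recovery via an affine likelihood majorant}\label{sec:upper}

We show that each estimator recovers the function $L_\ts$ in $L^2(P_0)$ to within a small multiple of $\beta^r$. Separation then gives recovery of the parameter. The proofs are in Appendix~\ref{app:upper}.

\subsection{Finite-dimensional geometry and separation}

\begin{assum}[Finite dimension]\label{ass:fd}
Each $\Phi_\ell:\Theta\to L^2(P_0)$ is continuous, and its values span a finite-dimensional space $\cH_\ell$.
\end{assum}

Fix a basis of each $\cH_\ell$, and let $q_{\le k}$ be the vector listing the bases of $\cH_1,\dots,\cH_k$. As in~\cite{BBE}, $\Phi_\ell(\theta)$ is evaluated pointwise as a combination of these basis functions.

\begin{assum}[No cancellation between orders]\label{ass:gram}
The sum $\cH_1+\dots+\cH_r$ is direct. Equivalently, the Gram matrix $\E_0[q_{\le r}q_{\le r}^\top]$ is positive definite.
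\end{assum}

We call the model \emph{$\varepsilon$-separated} if there is $\gamma_\varepsilon>0$ such that, for small $\beta$,
\begin{equation}\label{eq:sep}
\|\Delta L\|_2\ge\gamma_\varepsilon\beta^r
\qquad\text{whenever }\ts\in K,\ \theta\in\Theta,\ d(\theta,\ts)>\varepsilon.
\end{equation}

\begin{lem}[Separation]\label{lem:sep}
Under Assumptions~\ref{ass:fd} and~\ref{ass:gram}, the model is $\varepsilon$-separated for every $\varepsilon>0$.
\end{lem}

\subsection{Maximum likelihood}

Let $\widehat\theta_{\mathrm{MLE}}$ be any measurable maximizer of $\prod_iL_\theta(Y_i)$ over $\Theta$.

\begin{assum}[Remainder envelope]\label{ass:env}
There is a measurable function $\bar R\ge\sup_{\theta}|R_{2r+1}(\theta)|$ with $\E_0\bar R=O(\beta^{2r+1})$.
\end{assum}

Let $\psi=(\psi_1,\dots,\psi_D)$ be an orthonormal basis of $\cH_1+\dots+\cH_{2r}$. Under $P_0$ it has mean zero, identity covariance and finite moments of all orders. Outside a null set that does not depend on $\theta$,
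\begin{equation}\label{eq:coord}
L_\theta=1+\langle a_\theta,\psi\rangle+R_{2r+1}(\theta),\qquad|a_\theta|\le A\beta,
\end{equation}
where $a_\theta\in\R^D$ and $A>0$ is a constant. Given $\ts$, define
\begin{equation}\label{eq:W}
W=L_\ts+2\bar R+\big(4A\beta|\psi|\big)^{2r+1},\qquad X=\frac{\psi}{W}.
\end{equation}
Neither function involves the competing parameter $\theta$.

\begin{lem}[Affine majorant]\label{lem:major}
Under Assumptions~\ref{ass:fd} and~\ref{ass:env},
\begin{equation}\label{eq:major}
L_\theta\le W\,\big(1+\langle\Delta a,X\rangle\big)\ \text{ for all }\theta\in\Theta,
\qquad|X|\le\frac1{3A\beta}.
\end{equation}
Moreover, uniformly in $\ts$ as $\beta\to0$,
\begin{equation}\label{eq:moments}
\E_0W=1+O(\beta^{2r+1}),\quad
\E_\star X=O(\beta^{2r}),\quad
\E_\star XX^\top\to I,\quad
\E_\star|X|^4=O(1).
\end{equation}
\end{lem}

By~\eqref{eq:major}, the whole likelihood surface is controlled by the three averages $\Pn\log(W/L_\ts)$, $\Pn X$ and $\Pn XX^\top$.

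\begin{thm}[Maximum likelihood]\label{thm:mle}
Suppose that Assumptions~\ref{ass:fd} and~\ref{ass:env} hold and that the model is $\varepsilon$-separated. Then, for all $n\ge1$,
\[
\sup_{\ts\in K}P_{\ts,\beta}^{\otimes n}\big(d(\widehat\theta_{\mathrm{MLE}},\ts)>\varepsilon\big)
\le C\exp(-c_\varepsilon n\beta^{2r}).
\]
In particular, for $\delta<1/2$, the error probability is at most $\delta$ once $n\ge C_\varepsilon\beta^{-2r}\log(1/\delta)$.
\end{thm}

\subsection{The method of moments}

Let $\Gamma_k(\theta)=\E_0[q_{\le k}L_\theta]$ be the mean of $q_{\le k}$ under $P_{\theta,\beta}$. Given $0<\delta<1/2$, form $b\asymp\log(1/\delta)$ disjoint blocks of $\lfloor n/b\rfloor\ge1$ observations and average $q_{\le k}$ over each block. Let $\widehat\Gamma_k$ be a geometric median of these averages, that is, a point minimizing the sum of the distances to them.

An \emph{order-$k$ fit over $S\subseteq\Theta$} is a minimizer of $|\widehat\Gamma_k-\Gamma_k(\theta)|$ over $\theta\in S$. The estimator $\widehat\theta_{\mathrm{MoM}}$ is a measurable order-$r$ fit over $\Theta$.

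\begin{lem}[Error of a moment fit]\label{lem:fit}
Suppose that Assumption~\ref{ass:fd} holds, and let $1\le k\le r$. With probability at least $1-\delta$ under $\ts$, every order-$k$ fit $\theta$ over every set containing $\ts$ satisfies
\begin{equation}\label{eq:fit}
\|\Delta L\|_2\le C\sqrt{\log(1/\delta)/n}+C\|\Delta R_{k+1}\|_2.
\end{equation}
\end{lem}

\begin{thm}[Method of moments]\label{thm:mom}
Suppose that Assumption~\ref{ass:fd} holds and that the model is $\varepsilon$-separated. If $0<\delta<1/2$ and $n\ge C_\varepsilon\beta^{-2r}\log(1/\delta)$, then
\[
\sup_{\ts\in K}P_{\ts,\beta}^{\otimes n}\big(d(\widehat\theta_{\mathrm{MoM}},\ts)>\varepsilon\big)\le\delta.
\]
\end{thm}

\section{Global-to-local sample complexity with a single estimator}\label{sec:local}

We now let $\varepsilon$ shrink. No new probabilistic argument is needed: we apply Lemmas~\ref{lem:two} and~\ref{lem:fit} with a remainder proportional to $d(\theta,\ts)$. The proofs are in Appendix~\ref{app:local}.

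\subsection{Regular parameters}

Throughout this section we impose Assumption~\ref{ass:fd} and the following consequence of Assumptions 4.1 and 4.2 of~\cite{BBE}.

\begin{assum}[Differentiable expansion]\label{ass:c1}
The maps $\Phi_\ell$ and $\theta\mapsto L_\theta$ extend to $C^1$ maps from a neighborhood of $\Theta$ into $L^4(P_0)$, and $\sup_{\theta\in\Theta}\|D_\theta R_{k+1}(\theta)\|_4=O(\beta^{k+1})$ for every $k\ge1$.
\end{assum}

The bound then holds for $k=0$ as well, because $R_1=\beta\Phi_1+R_2$. The next definition collects the conditions that define the regular set in~\cite[Section 4.2 and Appendix F.1]{BBE}. Let $\pi:\Theta\to\Theta/{\sim}$ be the projection.

\begin{definition}[Regular point and local order]\label{def:reg}
A point $\theta_0\in K$ is \emph{regular} if the following hold.
\begin{enumerate}
\item Near $\theta_0$ and $\pi(\theta_0)$, the spaces $\Theta$ and $\Theta/{\sim}$ are $C^2$ manifolds, $\pi$ is a $C^2$ submersion, and $d$ is locally equivalent to Euclidean distance in charts of the quotient.
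\item For each $k\le r$, the rank of $\Phi_{\le k}$ on $\Theta$ is constant near $\theta_0$.
\item For some $k\le r$, the differential $D\Phi_{\le k}(\theta_0)$ is injective on the orthogonal complement $N_{\theta_0}$ of $\ker D\pi(\theta_0)$ in $T_{\theta_0}\Theta$.
\end{enumerate}
The least $k\ge1$ in the third condition is the local order $r_{\mathrm{loc}}(\theta_0)$.
\end{definition}

As in~\cite{BBE}, we assume that all points of $K$ are regular and have the same local order $s$. It is understood that $N_{\theta_0}\ne\{0\}$, as it is in~\cite[Definition 4.3]{BBE}, where the local order is a supremum over nonzero vectors of this space.

\begin{lem}[Local estimates]\label{lem:local}
There is $\eta>0$ such that, for $\ts\in K$, $d(\theta,\ts)\le\eta$ and $0\le k\le r$,
\begin{equation}\label{eq:lip}
\|\Delta R_{k+1}\|_4\le C\beta^{k+1}d(\theta,\ts).
\end{equation}
If Assumption~\ref{ass:gram} holds, the same pairs also satisfy
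\begin{equation}\label{eq:locsep}
\|\Delta L\|_2\ge c\beta^sd(\theta,\ts).
\end{equation}
\end{lem}

\subsection{Matching upper and lower bounds}

Fix such an $\eta$. The two-stage estimator of~\cite{BBE} computes $\widetilde\theta=\widehat\theta_{\mathrm{MoM}}$ from one part of the sample, say one half. From the other part it computes an order-$s$ fit over $\{\theta:d(\theta,\widetilde\theta)\le\eta/2\}$. Both stages use the confidence parameter $\delta/2$.

\begin{thm}[Global-to-local upper bound]\label{thm:upperlocal}
Suppose that Assumption~\ref{ass:gram} holds. Let $0<\varepsilon\le1$, $0<\delta<1/2$ and
\[
n\ge C_0\max\{\beta^{-2r},\,\beta^{-2s}\varepsilon^{-2}\}\log(1/\delta),
\]
where $C_0$ is a sufficiently large constant. Then, for every $\ts\in K$, we have $d(\widehat\theta_{\mathrm{MoM}},\ts)\le\varepsilon$ with probability at least $1-\delta$. The same is true of the two-stage estimator.
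\end{thm}

\begin{thm}[Global-to-local lower bound]\label{thm:lowerlocal}
Suppose that $\sup_\theta\|1/L_\theta\|_2=O(1)$, that $K$ has nonempty interior relative to $\Theta$, and that $K$ contains two inequivalent points with the same $\Phi_{\le r-1}$. Then there is $\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$ and $0<\delta\le1/4$,
\[
n^\star(\varepsilon,\delta;\beta)\ge c\max\{\beta^{-2r},\,\beta^{-2s}\varepsilon^{-2}\}\log(1/\delta).
\]
\end{thm}

\section{Discussion and outlook}

\paragraph{What the proof avoids.}
For maximum likelihood, the function $W$ replaces the expansion of $\sqrt{L_\theta}$, the entropy estimate, the Wong--Shen inequality, the peeling, and the passage from $L^2$ separation to Hellinger separation. No net is used, and the only union bound runs over the entries of one vector and one matrix. The lower bounds use no expansion of the Kullback--Leibler or $\chi^2$ divergence.

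\paragraph{Scope and a further question.}
We have not revisited the results of~\cite{BBE} outside its main theorems, such as the genericity of regular points, the extension to infinite-dimensional likelihood moments under an entropy hypothesis, and the applications. At shrinking accuracy, the upper bounds here and in~\cite{BBE} concern moment estimators. It would be interesting to find a majorant that treats maximum likelihood for arbitrarily small $\varepsilon$, where the mass added in~\eqref{eq:W} is no longer negligible.

\appendix
\section*{Appendix}

\paragraph{Appendix organization.}
Appendices~\ref{app:lower}, \ref{app:upper} and~\ref{app:local} prove the results of Sections~\ref{sec:lower}, \ref{sec:upper} and~\ref{sec:local}, respectively. No result of~\cite{BBE} is used.

\section{Information-theoretic bounds}\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:two}}

For $x,y\ge0$,
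\begin{equation}\label{eq:point}
(\sqrt x-\sqrt y)^2\le2(x-y)^2+(2|x-1|)^{2r+1}.
\end{equation}
Indeed, if $\max\{x,y\}\ge1/2$, then $(\sqrt x+\sqrt y)^2\ge1/2$ and the first term suffices. Otherwise the left side is below $1$ and the second term is above $1$. Taking $x=L_\theta$, $y=L_\ts$ and using~\eqref{eq:exp} with $k=0$ gives~\eqref{eq:hell}. In particular $h^2\le1$ for small $\beta$, so $e^{-h^2}\le1-h^2/2$.

Let $n=n^\star$ and $\delta<\delta'<1/2$, and take an estimator whose error probability on $K$ is at most $\delta'$. Let $E=\{d(\widehat\theta,\ts)\le\varepsilon\}$. Since $d(\theta,\ts)>2\varepsilon$, both $\alpha=P_{\ts,\beta}^{\otimes n}(E^c)$ and $\alpha'=P_{\theta,\beta}^{\otimes n}(E)$ are at most $\delta'$. Apply Cauchy--Schwarz on $E$ and on $E^c$, and then once more in $\R^2$:
\begin{align*}
e^{-nh^2}\le(1-h^2/2)^n
&=\int\prod_{i=1}^n\sqrt{L_\ts(y_i)L_\theta(y_i)}\;dP_0^{\otimes n}
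\le\sqrt{(1-\alpha)\alpha'}+\sqrt{\alpha(1-\alpha')}\\
&\le\sqrt{(\alpha+\alpha')(2-\alpha-\alpha')}\le\sqrt{4\delta'(1-\delta')}.
\end{align*}
Letting $\delta'\downarrow\delta$ proves~\eqref{eq:two}. The last assertion holds because $4\delta^{4/5}(1-\delta)$ increases on $(0,1/4]$ to the value $3\cdot4^{-4/5}<1$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

In part (1), $\Delta L=\Delta R_r$, so $h^2=O(\beta^{2r})$ by~\eqref{eq:exp} and~\eqref{eq:hell}. The claim is then~\eqref{eq:two}. In part (2), \eqref{eq:two} gives $h^2\ge c'_\varepsilon\beta^{2r}$ with $c'_\varepsilon>0$. By~\eqref{eq:hell}, $2\|\Delta L\|_2^2\ge(c'_\varepsilon-C\beta)\beta^{2r}$. \qed

\section{Rate-optimal recovery}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:sep}}

The summation map on the finite-dimensional space $\cH_1\times\dots\times\cH_r$ is injective, hence bounded below. So for $1\le k\le r$ and $\beta\le1$,
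\begin{equation}\label{eq:direct}
\|\Delta L\|_2\ge c\beta^k\|\Delta\Phi_{\le k}\|_2-\|\Delta R_{k+1}\|_2.
\end{equation}
Take $k=r$. On the compact set $\{(\theta,\ts)\in\Theta\times K:d(\theta,\ts)\ge\varepsilon\}$, the continuous function $\|\Delta\Phi_{\le r}\|_2$ does not vanish, so it has a positive lower bound. The remainder is $O(\beta^{r+1})$. \qed

\subsection{Proof of Lemma~\ref{lem:major}}

Put $u=4A\beta|\psi|$. By~\eqref{eq:coord}, $L_\ts+\bar R\ge1-u/4$. Considering $u\le1$ and $u\ge1$ separately, we get
\[
W\ge1-u/4+u^{2r+1}\ge\tfrac34\max\{1,u\}.
\]
This gives $|X|\le1/(3A\beta)$. Again by~\eqref{eq:coord},
\[
L_\theta\le L_\ts+\langle\Delta a,\psi\rangle+2\bar R\le W+\langle\Delta a,\psi\rangle
=W\big(1+\langle\Delta a,X\rangle\big),
\]
which completes~\eqref{eq:major}.

The function $W-L_\ts$ is nonnegative and has $P_0$-mean $O(\beta^{2r+1})$, which is the first claim in~\eqref{eq:moments}. Since $\E_0[XW]=\E_0\psi=0$,
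\[
|\E_\star X|=\big|\E_0[X(L_\ts-W)]\big|\le\frac{\E_0[W-L_\ts]}{3A\beta}=O(\beta^{2r}).
\]
Next, $\E_\star XX^\top=\E_0[\psi\psi^\top L_\ts/W^2]$, and $0\le L_\ts/W^2\le4/3$. Along any sequence of pairs $(\ts,\beta)$ with $\beta\to0$, both $L_\ts$ and $W$ tend to $1$ in $L^1(P_0)$, so $L_\ts/W^2\to1$ in probability. Dominated convergence gives $\E_\star XX^\top\to I$ along every such sequence, hence uniformly. Finally, $\E_\star|X|^4=\E_0[|\psi|^4L_\ts/W^4]\le(4/3)^3\,\E_0|\psi|^4$. \qed

\subsection{Proof of Theorem~\ref{thm:mle}}

Let $\tau=\gamma_\varepsilon\beta^r/11$, and consider the three events
\begin{equation}\label{eq:events}
\Pn\log(W/L_\ts)\le\tau^2,\qquad|\Pn X|\le\tau,\qquad\Pn XX^\top\succeq\tfrac12I.
\end{equation}
The first is well defined because $L_\ts(Y_i)>0$ almost surely.

\paragraph{On these events the estimator is accurate.}
By~\eqref{eq:coord} and~\eqref{eq:major}, $|\langle\Delta a,X\rangle|\le2/3$ for every $\theta$. Also $\log(1+x)\le x-x^2/4$ for $|x|<1$. So for $\theta=\widehat\theta_{\mathrm{MLE}}$, the majorant gives
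\[
0\le\Pn\log\frac{L_\theta}{L_\ts}
\le\Pn\log\frac{W}{L_\ts}+\langle\Delta a,\Pn X\rangle-\frac14\Pn\langle\Delta a,X\rangle^2
\le\tau^2+\tau|\Delta a|-\frac{|\Delta a|^2}{8}.
\]
Hence $|\Delta a|\le9\tau$, and $\|\Delta L\|_2\le9\tau+O(\beta^{2r+1})<\gamma_\varepsilon\beta^r$. By~\eqref{eq:sep}, $d(\theta,\ts)\le\varepsilon$.

\paragraph{The events are likely.}
We have $\E_\star[W/L_\ts]\le\E_0W\le1+\tau^2/2$ for small $\beta$. By Markov's inequality for $\prod_i(W/L_\ts)(Y_i)$, the first event fails with probability at most $e^{-n\tau^2}(1+\tau^2/2)^n\le e^{-n\tau^2/2}$.

For the other two we use Bernstein's inequality: if $|f|\le B$ and $\E_\star f^2\le v$, then
\[
P_{\ts,\beta}^{\otimes n}\big(|\Pn f-\E_\star f|\ge t\big)
\le2\exp\Big(-n\min\Big\{\frac{t^2}{4v},\frac{t}{2B}\Big\}\Big).
\]
(This is the Chernoff bound with parameter $\pm\min\{t/(2v),1/B\}$, using $e^x\le1+x+x^2$ for $|x|\le1$.) By~\eqref{eq:moments}, for small $\beta$ we have $|\E_\star X|\le\tau/2$ and $\E_\star XX^\top\succeq\frac34I$. It therefore suffices to exclude the following $D+D^2$ deviations, each with $v=O(1)$.
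\begin{itemize}
\item For $f=X_j$, take $t=\tau/(2D)$ and $B=O(\beta^{-1})$. The minimum in the exponent is at least $c_\varepsilon\min\{\beta^{2r},\beta^{r+1}\}$.
\item For $f=X_jX_k$, take $t=1/(4D)$ and $B=O(\beta^{-2})$. The minimum is at least $c\beta^2$.
\end{itemize}
Since $r\ge1$, both are at least a constant multiple of $\beta^{2r}$. A union bound finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:fit}}

We first recall the median-of-means argument~\cite{Min}. By Cauchy--Schwarz, $\E_\star|q_{\le k}|^2\le\|L_\ts\|_2\|q_{\le k}\|_4^2\le v$ for a constant $v$. Call a block bad if its average is farther than $\rho=\sqrt{2vb/(pn)}$ from $\Gamma_k(\ts)$. By Chebyshev's inequality, each block is bad with probability at most $p$. So at least $b/4$ blocks are bad with probability at most $2^bp^{b/4}$, which is at most $\delta$ if $p$ is a small enough constant.

Outside this event, moving from $\Gamma_k(\ts)$ to a point at distance $t>3\rho$ increases the sum of the distances to the block averages by at least $\frac{3b}4(t-2\rho)-\frac b4t>0$. Hence $|\widehat\Gamma_k-\Gamma_k(\ts)|\le3\rho$. Any fit over a set containing $\ts$ then has $|\Delta\Gamma_k|\le6\rho\le C\sqrt{\log(1/\delta)/n}$.

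The linear map $f\mapsto\E_0[q_{\le k}f]$ is bounded on $L^2(P_0)$. It is injective, hence bounded below, on $\cH_1+\dots+\cH_k$, because the entries of $q_{\le k}$ span this space. Applying it to the element $\Delta L-\Delta R_{k+1}$ of this space gives
\[
\|\Delta L-\Delta R_{k+1}\|_2\le C|\Delta\Gamma_k|+C\|\Delta R_{k+1}\|_2,
\]
and~\eqref{eq:fit} follows. \qed

\subsection{Proof of Theorem~\ref{thm:mom}}

Take $k=r$ and $\theta=\widehat\theta_{\mathrm{MoM}}$ in~\eqref{eq:fit}. The right side is at most $C(C_\varepsilon^{-1/2}+\beta)\beta^r$, which is less than $\gamma_\varepsilon\beta^r$ for large $C_\varepsilon$ and small $\beta$. By~\eqref{eq:sep}, $d(\theta,\ts)\le\varepsilon$. \qed

\section{Global-to-local sample complexity}\label{app:local}

\subsection{Proof of Lemma~\ref{lem:local}}\label{app:chart}

Fix $\theta_0\in K$. A submersion has local sections. So there are a closed Euclidean ball $U$ centered at $0$ and a $C^1$ map $\sigma:U\to\Theta$ with $\sigma(0)=\theta_0$, such that $\pi\circ\sigma$ is the inverse of a chart around $\pi(\theta_0)$ and
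\[
d(\sigma(x),\sigma(x'))\asymp|x-x'|.
\]
Put $F_k=\Phi_{\le k}\circ\sigma$, with $F_0$ constant. Reading $\pi$ in this chart, we have $\Phi_{\le k}=F_k\circ\pi$ near $\theta_0$. The differential $D\pi$ is onto there, and it is an isomorphism on $N_{\theta_0}$. Hence, for $k\le r$, the map $F_k$ has constant rank near $0$, and $DF_k(0)$ is injective exactly when $k\ge s$.

Shrink $U$ until $\|DF_s(x)-DF_s(0)\|$ is at most half the least singular value of $DF_s(0)$ for all $x\in U$. For $\theta,\ts\in\sigma(U)$, the mean value inequality, applied to $R_{k+1}\circ\sigma$ and to $x\mapsto F_s(x)-DF_s(0)x$, gives
\[
\|\Delta R_{k+1}\|_4\le C\beta^{k+1}d(\theta,\ts),\qquad
\|\Delta\Phi_{\le s}\|_2\ge c\,d(\theta,\ts).
\]
Both inequalities depend only on the classes of $\theta$ and $\ts$, so they hold whenever these classes lie in $\pi(\sigma(U))$. Cover the compact set $\pi(K)$ by the interiors of finitely many such neighborhoods. Choose $\eta$ so that every closed $\eta$-ball centered in $\pi(K)$ lies in one of them. This proves~\eqref{eq:lip}. Under Assumption~\ref{ass:gram}, inequality~\eqref{eq:direct} with $k=s$ now gives $\|\Delta L\|_2\ge(c-C\beta)\beta^sd(\theta,\ts)$, which proves~\eqref{eq:locsep}. \qed

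\subsection{Proof of Theorem~\ref{thm:upperlocal}}

Suppose that $\theta$ satisfies~\eqref{eq:fit} for some $k$ with $s\le k\le r$, and that $d(\theta,\ts)\le\eta$. By Lemma~\ref{lem:local},
\[
c\beta^sd(\theta,\ts)\le C\sqrt{\log(1/\delta)/n}+C\beta^{s+1}d(\theta,\ts).
\]
For small $\beta$ and large $C_0$, it follows that
\begin{equation}\label{eq:refine}
d(\theta,\ts)\le C\beta^{-s}\sqrt{\log(1/\delta)/n}\le\varepsilon.
\end{equation}

On the event of Lemma~\ref{lem:fit} with $k=r$, the estimator $\widehat\theta_{\mathrm{MoM}}$ satisfies~\eqref{eq:fit}. On the same event it lies within $\eta$ of $\ts$, by Lemma~\ref{lem:sep} and the proof of Theorem~\ref{thm:mom} at the fixed accuracy $\eta$. So~\eqref{eq:refine} applies.

For the two-stage estimator, Theorem~\ref{thm:mom} gives $d(\widetilde\theta,\ts)\le\eta/4$ except with probability $\delta/2$. The search set then contains $\ts$ and lies within $\eta$ of it. Except with a further probability $\delta/2$, Lemma~\ref{lem:fit} with $k=s$ applies to the second subsample. This gives~\eqref{eq:refine} with $\delta/2$ in place of $\delta$ and the size of that subsample in place of $n$, which changes only the constants. \qed

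\subsection{Proof of Theorem~\ref{thm:lowerlocal}}

The term $\beta^{-2r}\log(1/\delta)$ comes from Theorem~\ref{thm:lower}(1), once $2\varepsilon_0$ is less than the distance between the two given points.

For the other term, let $\ts$ be an interior point of $K$, and use the chart of Appendix~\ref{app:chart} at $\ts$. Near $0$, the map $F_{s-1}$ takes values in a finite-dimensional space and has constant rank smaller than $\dim U$. By the constant rank theorem, its level set through $0$ contains a nonconstant continuous path starting at $0$. We take the path short enough that $\sigma$ maps it into $K$. By the intermediate value theorem, for every small $\varepsilon$ its image contains a point $\theta$ with $d(\theta,\ts)=3\varepsilon\le\eta$.

For this pair $\Delta\Phi_{\le s-1}=0$, so $\Delta L=\Delta R_s$. By Cauchy--Schwarz and~\eqref{eq:lip},
\[
h^2(\theta,\ts)\le\E_0\frac{(\Delta L)^2}{L_\ts}
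\le\|\Delta R_s\|_4^2\,\|1/L_\ts\|_2\le C\beta^{2s}\varepsilon^2.
\]
Now~\eqref{eq:two} gives $n^\star(\varepsilon,\delta;\beta)\ge c\beta^{-2s}\varepsilon^{-2}\log(1/\delta)$. \qed

\end{document}
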